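# Per-Constraint Over-Relaxation Policies for ADMM with Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alternating Direction Method of Multipliers (ADMM) can be run with a separate relaxation parameter for each constraint, and these parameters can be changed online at almost no cost. Lin, Goulart and Furieri proved that convergence is preserved when the changes are summable. We ask how fast a relaxation policy can make ADMM, and find that it can attain the optimal accelerated rates. For any interval in $(0,2)$, however short, we give an explicit feedback rule with values in that interval. Its last-iterate residual obeys a dimension-free $O(1/k)$ bound and is $o(1/k)$ on each problem. Under an error bound with constant $\kappa$, the same rule needs $O(\kappa\log(1/\varepsilon))$ iterations, without restarts or knowledge of $\kappa$. Scalar policies, open-loop policies, and policies with a bounded total change are all limited to $\Omega(1/\sqrt k)$ and $\Omega(\kappa^2\log(1/\varepsilon))$. We also determine the sharp dependence on the length of the interval, and show that the rule can be added to a learned policy with adaptive penalties.

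## I. Introduction

ADMM is a standard solver for structured convex problems in control, statistics and machine learning [1], and it underlies the quadratic programming solver OSQP [2]. Its iterations are cheap, but many of them may be needed.

Consider the problem
$$
\min_{x,z}\ f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=c, \tag{1}
$$
where $c\in\mathbb R^m$ and $f,g$ are convex. Given a penalty matrix $R=\operatorname{diag}(\rho_i)\succ0$ and relaxation matrices $\Gamma_k=\operatorname{diag}(\gamma_{k,i})$ with entries in $(0,2)$, relaxed ADMM reads
$$x_{k+1}\in\arg\min_x\ f(x)+\tfrac12\|Ax+Bz_k-c+R^{-1}\lambda_k\|_R^2,\tag{2a}$$
$$e_k:=Ax_{k+1}+Bz_k-c,\qquad \tilde x_{k+1}:=c-Bz_k+\Gamma_ke_k,\tag{2b}$$
$$z_{k+1}\in\arg\min_z\ g(z)+\tfrac12\|\tilde x_{k+1}+Bz-c+R^{-1}\lambda_k\|_R^2,\tag{2c}$$
$$\lambda_{k+1}:=\lambda_k+R(\tilde x_{k+1}+Bz_{k+1}-c).\tag{2d}$$
The *residual* $e_k$ is available before $\Gamma_k$ is needed. A *policy* is a rule for choosing $\Gamma_k$.

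Lin, Goulart and Furieri [3] proposed learning such policies, because changing $\Gamma_k$ requires no new matrix factorization. They proved convergence, without a rate, when the penalty and relaxation matrices have summable changes. In their fixed-penalty experiments, per-constraint and scalar policies both save 15–18% of the iterations. This raises the question studied here: can a per-constraint policy gain more than a constant factor over a scalar one?

With scalar relaxation bounded away from $0$ and $2$, the residual is $o(1/\sqrt k)$ [4], also for history-dependent choices [5]. The exponent is sharp for classical ADMM, even after averaging [6]. Faster methods add anchoring or momentum to the iteration. They attain $O(1/k)$ [7], [8] and $o(1/k)$ [9], [10], and the order $1/k$ is optimal among deterministic black-box fixed-point methods in high dimension [11]. For linear programs with error-bound constant $\kappa$, restarts reduce the complexity from order $\kappa^2\log(1/\varepsilon)$ to $\kappa\log(1/\varepsilon)$ [12], [13].

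Another line of work accelerates methods through their stepsizes alone. It uses very long steps for convex minimization [14], [15], or negative steps for saddle-point problems [16]. Closer to (2), matrix scalings of the fixed-point residual are learned online in [17], [18], the latter assuming one smooth term. To our knowledge, no rule with values in $(0,2)$ was known to improve the worst-case order of (2) on general convex problems.

Our policy borrows an idea from vibration control. A spring that is stiffer while being loaded than while being unloaded loses a fixed fraction of its energy in each cycle, however slow the cycle is. This is Reid's hysteretic damping [19], realized in switched-stiffness devices [20]. The slow modes of ADMM are oscillations, and $\gamma_{k,i}$ can act as the stiffness. The play operator that we use, and the pairing of a first-order with a second-order energy inequality, come from the theory of hysteresis [21].

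**Contributions.** First, we give a policy with two stored numbers per constraint that attains the accelerated sublinear and linear rates simultaneously, while keeping all relaxation parameters arbitrarily close to a prescribed value. Second, we show that an arbitrarily small correction gives the rate $O(1/k)$ to every penalty and relaxation sequence covered by [3]. Third, we prove matching lower bounds. They show that per-constraint values, feedback, and the absence of a bound on the total change are each necessary.

## II. Main Results

In this section $R$ is fixed. Inner products, norms and distances on $\mathbb R^m$ are those of $\langle a,b\rangle:=a^\top Rb$.

**Assumption 1.** The functions $f,g$ are closed, proper and convex, and the Lagrangian $f(x)+g(z)+\lambda^\top(Ax+Bz-c)$ has a saddle point $(x^\star,z^\star,\lambda^\star)$.

**Assumption 2.** The subproblems (2a) and (2c) have minimizers, and $-B^\top\lambda_0\in\partial g(z_0)$.

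These are the assumptions of [3], apart from the condition on $(z_0,\lambda_0)$, which holds after one iteration from any starting point.

Fix a nominal value $\alpha\in(0,2)$ and an amplitude $h$ with
$$
0<h\le\min\{\alpha/6,\ (2-\alpha)/4\}. \tag{3}
$$
The policy treats each row separately, and we omit the row index in statements about a single row. Starting from $q_0=0$ and $\zeta_{-1}=e_0$, set
$$\zeta_k:=\text{the point between }\tfrac12e_k\text{ and }\tfrac32e_k\text{ closest to }\zeta_{k-1},\tag{4a}$$
$$\tau_k:=+1\ \text{ if }q_ke_k<0,\qquad \tau_k:=-1\ \text{ otherwise},\tag{4b}$$
$$\gamma_k:=\alpha+h\,(\tau_k+1-\zeta_k/e_k),\tag{4c}$$
$$q_{k+1}:=q_k+(\gamma_k-\alpha/2)\,e_k,\tag{4d}$$
where $\zeta_k/e_k:=1$ if $e_k=0$. Since $\zeta_k/e_k\in[\frac12,\frac32]$, we have
$$
\tfrac12h\le\tau_k(\gamma_k-\alpha)\le\tfrac32h,\qquad \tfrac34\alpha\le\gamma_k\le\tfrac54\alpha,\qquad\gamma_k<2. \tag{5}
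$$
For example, the OSQP default $\alpha=1.6$ with $h=0.1$ gives $\gamma_k\in[1.45,1.75]$.

The state $\zeta_k$ lags behind $e_k$. It raises the relaxation while the residual grows in magnitude and lowers it while the residual shrinks, which produces the damping. The sign $\tau_k$ keeps the iterates bounded.

Let $y_k:=Bz_k-c-R^{-1}\lambda_k$. Section II-A constructs a map $F:\mathbb R^m\to\mathbb R^m$ with nonempty zero set $Y^\star$ such that
$$
e_k=F(y_k),\qquad y_{k+1}=y_k-\Gamma_ke_k. \tag{6}
$$
Write $D_k:=\operatorname{dist}(y_k,Y^\star)$.

**Theorem 1.** *Under Assumptions 1–2, run (2) with the policy (3)–(4). Then:*

1. *The sequence $y_k$ converges to a point of $Y^\star$, $\|e_k\|=o(1/k)$, and for all $k\ge0$,*
$$
\|e_k\|\le D_0\,\min\left\{\frac{5000}{h(k+1)},\ \frac{7}{\sqrt{\alpha(2-\alpha)(k+1)}}\right\}.
$$
2. *If $D_k\le\kappa\|e_k\|$ for all $k$, then*
$$
\|e_k\|\le\tfrac54\exp\Bigl(-\frac{hk}{3000\,\kappa}\Bigr)\|e_0\|.
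$$
3. *If $D_k\le\kappa\|e_k\|^\nu$ for all $k$, with $0\le\nu<1$, then*
$$
\|e_k\|^{1-\nu}\le\frac{3500\,\kappa}{(1-\nu)\,h\,(k+1)}.
$$
4. *The primal residual $r_{k+1}:=Ax_{k+1}+Bz_{k+1}-c$, the dual residual $s_{k+1}:=A^\top RB(z_{k+1}-z_k)$ and the objective error $p_{k+1}-p^\star$ are all $O(\|e_k\|)$. Here $p_k:=f(x_k)+g(z_k)$ and $p^\star$ is the optimal value.*

**Remark 1.** For a convex linear or quadratic program, $F$ is piecewise affine. Such a map satisfies $\operatorname{dist}(y,Y^\star)\le\kappa\|F(y)\|$ on each bounded set, for some $\kappa$ [22]. Item 2 therefore applies to all these problems.

**Remark 2.** Items 1–3 use only (6) and the firm nonexpansiveness of $F$. Taking $F=(I-T)/2$, they apply to the coordinatewise relaxed Krasnosel'skii–Mann iteration of any nonexpansive map $T$ on $\mathbb R^m$ with a fixed point.

The proof has four preparatory steps. Section II-A derives (6), and Section II-B bounds the iterates. Section II-C shows that every movement of $\zeta_k$ dissipates an energy comparable to $\|e_k\|^2$. Section II-D shows that if little energy is dissipated, the steps stay aligned and would soon overshoot the solution set. Section II-E concludes.

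### A. ADMM as a diagonally relaxed fixed-point iteration

We use the classical correspondence with Douglas–Rachford splitting [23], [3]. Let $\mathcal A$ and $\mathcal B$ be the subdifferentials of $\lambda\mapsto f^*(-A^\top\lambda)$ and $\lambda\mapsto g^*(-B^\top\lambda)+c^\top\lambda$. Both functions are closed, convex and finite at $\lambda^\star$, so both operators are maximal monotone. Hence, for each $y$, there are unique $\lambda,b,e$ with
$$
y=b-R^{-1}\lambda,\qquad -b\in\mathcal B(\lambda),\qquad b-e\in\mathcal A(\lambda+Re). \tag{7}
$$
They are determined by $\lambda=(I+R\mathcal B)^{-1}(-Ry)$ and $\lambda+Re=(I+R\mathcal A)^{-1}(\lambda+Rb)$. Define $F(y):=e$.

**Lemma 1.** *Relations (6) hold, $Bz^\star-c-R^{-1}\lambda^\star\in Y^\star$, and for all $y,y'$,*
$$
\|F(y)-F(y')\|^2\le\langle F(y)-F(y'),\,y-y'\rangle. \tag{8}
$$

*Proof.* The optimality conditions of the subproblems give $-B^\top\lambda_k\in\partial g(z_k)$ and $-A^\top(\lambda_k+Re_k)\in\partial f(x_{k+1})$. Therefore $c-Bz_k\in\mathcal B(\lambda_k)$ and $-Ax_{k+1}\in\mathcal A(\lambda_k+Re_k)$. This is (7) with $b=Bz_k-c$, so $e_k=F(y_k)$. At the saddle point the same argument gives $e=0$. The recursion for $y_k$ follows from (2b) and (2d).

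For the difference of two solutions of (7), monotonicity gives
$$
\Delta\lambda^\top\Delta b\le0,\qquad(\Delta\lambda+R\Delta e)^\top(\Delta e-\Delta b)\le0 .
$$
The sum of these inequalities is (8). ∎

In particular, for every $y^\star\in Y^\star$,
$$
\langle e_k,y_k-y^\star\rangle\ge\|e_k\|^2,\qquad\text{and hence}\qquad D_k\ge\|e_k\|. \tag{9}
$$

### B. Bounded iterates without summable changes

The analysis in [3] uses a metric that depends on $\Gamma_k$, which is why it needs summable changes. We use a fixed quadratic function of the pair $(y_k,q_k)$:
$$
E_k(y^\star):=\|y_k+q_k-y^\star\|^2+\|q_k\|^2 .
$$

**Lemma 2.** *For every $y^\star\in Y^\star$,*
$$
E_{k+1}(y^\star)\le E_k(y^\star)-\frac{\alpha(2-\alpha)}{32}\|e_k\|^2-h\sum_i\rho_i|q_{k,i}e_{k,i}|. \tag{10}
$$
*Moreover, $D_k\le\sqrt2\,D_0$ and $y_k$ converges to a point of $Y^\star$.*

*Proof.* Fix a row, omit $k$, and denote successors by primes. Let $u$ be any real number, and set $u':=u-\gamma e$ and $\delta:=\gamma-\alpha$. Since $u'+q'=u+q-\frac\alpha2e$,
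$$
(u'+q')^2+q'^2-(u+q)^2-q^2=-\alpha eu+2\delta qe+\bigl(\tfrac12\alpha^2+\alpha\delta+\delta^2\bigr)e^2 .
$$
By (4b) and (5), $2\delta qe\le-h|qe|$. By (3) and (5),
$$
\alpha\delta+\delta^2\le\tfrac54\alpha|\delta|\le\tfrac{15}{32}\alpha(2-\alpha).
$$
Using $\frac12\alpha^2=\alpha-\frac12\alpha(2-\alpha)$, we obtain
$$
(u'+q')^2+q'^2\le(u+q)^2+q^2-\alpha(eu-e^2)-\tfrac{\alpha(2-\alpha)}{32}e^2-h|qe|. \tag{11}
$$
Take $u=y_{k,i}-y_i^\star$, multiply by $\rho_i$, sum over the rows, and use (9). This proves (10). It follows that
$$
\|y_k-y^\star\|^2\le2E_k(y^\star)\le2E_0(y^\star)=2\|y_0-y^\star\|^2,
$$
so $y_k$ is bounded and $D_k\le\sqrt2D_0$.

For convergence, let $\phi(t):=t|t|$. This function satisfies
$$
|\phi(a)-\phi(b)|\le|a-b|\,(|a|+|b|)\le2|a||a-b|+(a-b)^2 . \tag{12}
$$
In each row, therefore, $|\phi(q_{k+1})-\phi(q_k)|\le4|q_ke_k|+4e_k^2$. The right side is summable by (10), so $q_k$ converges.

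By (10) we also have $e_k\to0$, so every cluster point of $y_k$ lies in $Y^\star$. Let $y^\star$ and $y^{\star\star}$ be two cluster points. Both $E_k(y^\star)$ and $E_k(y^{\star\star})$ converge. Subtracting them and using the convergence of $q_k$ shows that $\langle y_k,y^\star-y^{\star\star}\rangle$ converges. Its limits along the two subsequences must agree, so $y^\star=y^{\star\star}$. ∎

**Remark 3.** This proof uses (4c) only through (5). Thus any policy, including a neural network, can be run indefinitely with guaranteed convergence if its output is clipped to satisfy $\frac12h\le\tau_k(\gamma_k-\alpha)\le\frac32h$.

### C. One-step descent for the residual energy

In each row let $w_k:=e_k-\zeta_k$, so that
$$
|w_k|\le\tfrac12|e_k|,\qquad \gamma_ke_k=(\alpha+h\tau_k)e_k+hw_k .
$$
Define the row energy $v_k:=(\alpha+h\tau_k)e_k^2+hw_k^2$ and the total energy $V_k:=\sum_i\rho_iv_{k,i}$. By (3),
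$$
\tfrac56\alpha\|e_k\|^2\le V_k\le\tfrac{29}{24}\alpha\|e_k\|^2 . \tag{13}
$$

**Lemma 3.** *For every $k$,*
$$
V_{k+1}+\frac h3\sum_i\rho_i\bigl|\phi(\zeta_{k+1,i})-\phi(\zeta_{k,i})\bigr|\le V_k . \tag{14}
$$

*Proof.* Fix a row, use primes as before, and let $\Delta:=e'-e$. We treat the three terms of $v$ separately. First,
$$
e'^2-e^2=2e\Delta+\Delta^2. \tag{15}
$$

Second, we claim that
$$
\tau'e'^2-\tau e^2=2\tau e\Delta+\tau\Delta^2+(\tau'-\tau)e'^2\le2\tau e\Delta+\Delta^2 . \tag{16}
$$
This is immediate unless $\tau=-1$ and $\tau'=1$. In that case $ee'\le0$. Indeed, $\tau=-1$ means $qe\ge0$, so $ee'>0$ would give $q'e=qe+(\gamma-\alpha/2)e^2>0$, then $q'e'>0$, and hence $\tau'=-1$. From $ee'\le0$ we get $e'^2\le\Delta^2$, which proves (16).

Third, (4a) projects $\zeta$ onto $[e'-|e'|/2,\ e'+|e'|/2]$. If $\zeta'>\zeta$ then $w'=|e'|/2$, and if $\zeta'<\zeta$ then $w'=-|e'|/2$. Since $w+\Delta=w'+(\zeta'-\zeta)$, it follows that
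$$
(w+\Delta)^2=w'^2+|e'||\zeta'-\zeta|+(\zeta'-\zeta)^2 .
$$
By (12) and $2|\zeta'|\le3|e'|$, the last two terms sum to at least $\frac13|\phi(\zeta')-\phi(\zeta)|$. Thus
$$
w'^2-w^2+\tfrac13|\phi(\zeta')-\phi(\zeta)|\le2w\Delta+\Delta^2 . \tag{17}
$$

Add (15), (16) and (17) with weights $\alpha$, $h$ and $h$. Since $\alpha+2h\le2$,
$$
v'-v+\tfrac h3|\phi(\zeta')-\phi(\zeta)|\le2\gamma e\Delta+2\Delta^2 . \tag{18}
$$
Multiply by $\rho_i$ and sum over the rows. By (6), the right side becomes
$$
-2\langle y_{k+1}-y_k,\,e_{k+1}-e_k\rangle+2\|e_{k+1}-e_k\|^2,
$$
which is nonpositive by (8). ∎

### D. Alignment of the steps and contraction

**Lemma 4.** *For all $j<k$,*
$$
\|e_k\|^2\le\frac{48}{h}(V_j-V_k)+\frac{4D_j}{\alpha(k-j)}\|e_k\| . \tag{19}
$$

*Proof.* We first show that in each row, for any two times $l$ and $k$,
$$
\gamma_le_le_k\ge\alpha\bigl(\tfrac14e_k^2-4\Phi\bigr),\qquad\Phi:=|\phi(\zeta_k)-\phi(\zeta_l)| . \tag{20}
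$$
This is trivial if $e_k=0$. Otherwise, divide $e_k,e_l,\zeta_k,\zeta_l$ by $e_k$. We may then assume that $e_k=1$, $\zeta_k\ge\frac12$ and $e_l=t$. We apply (5) in three cases.

- If $t\ge\frac13$, then $\gamma_lt\ge\alpha/4$.
- If $0\le t<\frac13$, then $0\le\zeta_l\le\frac32t$, so $4\Phi\ge1-9t^2\ge1-3t$. Hence $\gamma_lt\ge\frac34\alpha t\ge\alpha(\frac14-\Phi)$.
- If $t<0$, then $\zeta_l\le t/2$, so $4\Phi\ge1+t^2$. Hence $\alpha(\frac14-4\Phi)\le-\alpha(\frac34+t^2)\le\frac54\alpha t\le\gamma_lt$.

This proves (20).

Now let $j\le l<k$. Lemma 3 and the triangle inequality give $\sum_i\rho_i\Phi_i\le\frac3h(V_j-V_k)$. Summing (20) over the rows, we obtain
$$
\langle\Gamma_le_l,e_k\rangle\ge\frac\alpha4\Bigl(\|e_k\|^2-\frac{48}h(V_j-V_k)\Bigr).
$$
On the other hand, let $y^\star$ be a point of $Y^\star$ closest to $y_j$. By (6) and (9),
$$
\sum_{l=j}^{k-1}\langle\Gamma_le_l,e_k\rangle=\langle y_j-y_k,e_k\rangle\le\langle y_j-y^\star,e_k\rangle\le D_j\|e_k\| .
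$$
The last two displays give (19). ∎

Set $N_k:=\sqrt{V_k/\alpha}$ and $\eta:=h/(240\alpha)\le1/1440$. The sequence $N_k$ is nonincreasing, and (13) gives
$$
\|e_k\|/1.1\le N_k\le1.1\,\|e_k\| . \tag{21}
$$

**Lemma 5.** *If $e_j\ne0$, there is an integer $n$ such that*
$$
1\le n\le\frac{12D_j}{\alpha\|e_j\|}\qquad\text{and}\qquad N_{j+n}\le(1-\eta)N_j .
$$

*Proof.* Take $n:=\lceil10D_j/(\alpha\|e_j\|)\rceil$ and $k:=j+n$. The bounds on $n$ follow from $D_j\ge\|e_j\|$ and $\alpha<2$.

If $\|e_k\|\le0.8\|e_j\|$, then (21) gives $N_k\le0.968N_j\le(1-\eta)N_j$.

Otherwise, the last term of (19) is at most $0.4\|e_j\|\|e_k\|\le\frac12\|e_k\|^2$. By (19) and (13),
$$
V_j-V_k\ge\frac h{96}\|e_k\|^2\ge\frac{h}{116\,\alpha}V_k .
$$
With $t:=h/\alpha\le\frac16$, we have $(1-\eta)^2(1+\frac t{116})\ge(1-\frac t{120})(1+\frac t{116})\ge1$. Therefore $V_k\le(1-\eta)^2V_j$. ∎

### E. Proof of Theorem 1

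Fix $j\le k$. We may assume $e_k\neq0$, and then $e_l\ne0$ for all $l\le k$ because $N_l$ is nonincreasing. Starting from $k_0:=j$, apply Lemma 5 repeatedly to obtain $k_0<\dots<k_M\le k<k_{M+1}$. By Lemma 5 and (21),
$$
k-j+1\le\frac{12}\alpha\sum_{t=0}^M\frac{D_{k_t}}{\|e_{k_t}\|},\qquad\|e_k\|\le1.21\,(1-\eta)^{M-t}\|e_{k_t}\|\quad(0\le t\le M). \tag{22}
$$

*Item 3.* Suppose that $D_l\le\kappa\|e_l\|^\nu$ for all $l\ge j$, with $0\le\nu<1$. Since $(1-\eta)^{1-\nu}\le1-(1-\nu)\eta$, (22) yields
$$
k-j+1\le\frac{12\cdot1.21\,\kappa}{\alpha\|e_k\|^{1-\nu}}\sum_{t\ge0}(1-\eta)^{(1-\nu)t}\le\frac{3500\,\kappa}{(1-\nu)\,h\,\|e_k\|^{1-\nu}} . \tag{23}
$$
Taking $j=0$ proves item 3.

*Item 1.* Convergence was shown in Lemma 2. The first bound is (23) with $j=0$, $\nu=0$ and $\kappa=\sqrt2D_0$. For the second, (21) and the monotonicity of $N_l$ give $\|e_k\|\le1.21\|e_l\|$ for $l\le k$. Hence, by (10),
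$$
(k+1)\|e_k\|^2\le1.21^2\sum_{l\le k}\|e_l\|^2\le\frac{49\,D_0^2}{\alpha(2-\alpha)} .
$$
Finally, apply (23) with $j=\lfloor k/2\rfloor$, $\nu=0$ and $\kappa=\sup_{l\ge j}D_l$. This supremum tends to zero, so $k\|e_k\|\to0$.

*Item 2.* With $j=0$, the first inequality in (22) gives $M+1\ge\alpha k/(12\kappa)$. The second then gives
$$
\|e_k\|\le\frac{1.21}{1-\eta}\exp\bigl(-\eta(M+1)\bigr)\|e_0\|\le\tfrac54\exp\Bigl(-\frac{hk}{2880\,\kappa}\Bigr)\|e_0\| .
$$

*Item 4.* We follow [1, Appendix A] and [3]. Let $d_k:=B(z_{k+1}-z_k)$, so that $\lambda_{k+1}-\lambda_k=R(\Gamma_ke_k+d_k)$. Monotonicity of $\partial g$ gives $\langle d_k,\Gamma_ke_k+d_k\rangle\le0$, and hence $\|d_k\|\le2\|e_k\|$. This bounds $r_{k+1}=e_k+d_k$ and $s_{k+1}=A^\top Rd_k$.

The saddle-point property and the subgradient inequalities at $x_{k+1}$ and $z_{k+1}$ give
$$
-\lambda^{\star\top}r_{k+1}\le p_{k+1}-p^\star\le-(\lambda_k+Re_k)^\top r_{k+1}+\bigl\langle(I-\Gamma_k)e_k-d_k,\ B(z_{k+1}-z^\star)\bigr\rangle .
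$$
By (7), $\lambda_k$ and $Bz_k$ are Lipschitz functions of the bounded sequence $y_k$. Both outer expressions are therefore $O(\|e_k\|)$. ∎

## III. Accelerating Learned Policies

The nominal value in (4) can itself be learned, and the penalty can be adapted at the same time. Let $R_k=\operatorname{diag}(\rho_{k,i})$ and $\bar\Gamma_k=\operatorname{diag}(\alpha_{k,i})$ be produced online by any rules whose entries lie in $[\rho_{\min},\rho_{\max}]\subset(0,\infty)$ and $[\alpha_{\min},\alpha_{\max}]\subset(0,2)$, respectively. Under these bounds, the summable-change hypothesis of [3, Theorem 1] is equivalent to
$$
\sum_k\theta_k<\infty,\qquad\theta_k:=\|R_{k+1}-R_k\|_2+\|\bar\Gamma_{k+1}-\bar\Gamma_k\|_2 . \tag{24}
$$

**Theorem 2.** *Let Assumptions 1–2 hold, and let $0<h\le\min\{\alpha_{\min}/6,(2-\alpha_{\max})/4\}$. At iteration $k$, use $R_k$ in (2), and use $\alpha_{k,i}$ in place of $\alpha$ in row $i$ of (4). If (24) holds along the run, then $\|\Gamma_k-\bar\Gamma_k\|_2\le\frac32h$, and $e_k$, $r_k$, $s_k$ and $p_k-p^\star$ are all $O(1/k)$.*

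*Proof.* The first claim follows from (5). In this proof, unmarked norms are Euclidean, and all constants are positive and independent of the iteration indices. Let $F_k$ be the map of Section II-A for $R_k$, and let $y_k:=Bz_k-c-R_k^{-1}\lambda_k$, so that $e_k=F_k(y_k)$. As in [3], we treat each penalty update as a perturbation.

*Boundedness.* Let $u_k:=B(z_k-z^\star)-R_k^{-1}(\lambda_k-\lambda^\star)$. By (9), $\langle e_k,u_k\rangle_{R_k}\ge\|e_k\|_{R_k}^2$, so $e_k=O(\|u_k\|)$. By (2),
$$
u_k-\Gamma_ke_k=B(z_{k+1}-z^\star)-R_k^{-1}(\lambda_{k+1}-\lambda^\star).
$$
Monotonicity of $\partial g$ gives $(\lambda_{k+1}-\lambda^\star)^\top B(z_{k+1}-z^\star)\le0$. Expanding the squared $R_k$-norm of the right side then shows that each of its two terms is $O(\|u_k\|)$. Consequently,
$$
u_{k+1}=u_k-\Gamma_ke_k+O(\theta_k\|u_k\|). \tag{25}
$$
Define
$$
E_k:=\sum_i\frac{\rho_{k,i}}{\alpha_{k,i}}\bigl[(u_{k,i}+q_{k,i})^2+q_{k,i}^2\bigr].
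$$
Sum (11) with the weights $\rho_{k,i}/\alpha_{k,i}$ and apply (25). The weights change by $O(\theta_k)$, so $E_{k+1}\le(1+C\theta_k)E_k$. By (24), the sequences $u_k$, $\lambda_k$ and $Bz_k$ are bounded. Summing (25) now gives
$$
\sup_{j<k}\Bigl\|\sum_{l=j}^{k-1}\Gamma_le_l\Bigr\|<\infty . \tag{26}
$$

*Energy.* Let $\tilde e:=F_k(y_k-\Gamma_ke_k)$, which is $O(\|e_k\|)$ by (8). With $b:=Bz_{k+1}-c$, (7) gives
$$
b-\tilde e\in\mathcal A(\lambda_{k+1}+R_k\tilde e),\qquad b-e_{k+1}\in\mathcal A(\lambda_{k+1}+R_{k+1}e_{k+1}).
$$
By monotonicity, $(e_{k+1}-\tilde e)^\top(R_{k+1}e_{k+1}-R_k\tilde e)\le0$, so $\rho_{\min}\|e_{k+1}-\tilde e\|\le\theta_k\|\tilde e\|$. Combining this with (8) for $F_k$ at the points $y_k$ and $y_k-\Gamma_ke_k$, we obtain
$$
\langle\Gamma_ke_k,e_{k+1}-e_k\rangle_{R_k}+\|e_{k+1}-e_k\|_{R_k}^2\le C\theta_k\|e_k\|^2 .
$$

Define $V_k$ as in Section II-C, using $\rho_{k,i}$ and $\alpha_{k,i}$. Inequality (18) remains valid with $\alpha_{k,i}$ in both $v$ and $v'$. Summing it and then updating the weights gives
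$$
V_{k+1}+c_1\|\phi(\zeta_{k+1})-\phi(\zeta_k)\|_1\le(1+C_1\theta_k)V_k,
$$
where $\phi$ acts entrywise. The quantity $W_k:=V_k\prod_{l\ge k}(1+C_1\theta_l)$ is therefore comparable to $\|e_k\|^2$ and satisfies
$$
W_{k+1}+c_1\|\phi(\zeta_{k+1})-\phi(\zeta_k)\|_1\le W_k .
$$

*Contraction.* Inequality (20) holds with $\alpha=\alpha_{l,i}$. Sum it over the rows and over $j\le l<k$, and use (26). This gives
$$
W_k\le C_2(W_j-W_k)+\frac{C_2\sqrt{W_k}}{k-j}.
$$
For $W_j>0$, take $k-j=\lceil4C_2/\sqrt{W_j}\rceil$, which is $O(1/\sqrt{W_j})$ because $W_j\le W_0$. Then either $W_k\le W_j/4$ or $W_k\le2C_2(W_j-W_k)$. In both cases $W$ decreases by a fixed factor. The geometric sum in (22)–(23), with $\nu=0$, gives $\sqrt{W_k}=O(1/k)$. The remaining claims follow as in item 4 of Theorem 1. ∎

## IV. Lower Bounds

The classical example of two lines, also used in [4], [6], shows that Theorem 1 is sharp in order and that each feature of the policy is needed.

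Let $m=2$, $A=R=I$, $B=-I$ and $c=0$. For $0<\mu\le\frac12$, let $f$ be the indicator of the line spanned by $(\sqrt{1-\mu^2},\mu)$, and let $g$ be the indicator of the first coordinate axis. Denote the projections onto these lines by $P$ and $Q$. Every $y_0\in\mathbb R^2$ corresponds to an admissible starting point, and
$$
F=P(I-2Q)+Q=\begin{pmatrix}\mu^2&\mu\sqrt{1-\mu^2}\\-\mu\sqrt{1-\mu^2}&\mu^2\end{pmatrix}.
$$
Thus $\|Fy\|=\mu\|y\|$ and $\langle Fy,y\rangle=\mu^2\|y\|^2$. The solution set is $Y^\star=\{0\}$, and the error bound holds with $\kappa=1/\mu$.

**Theorem 3.** *On this problem, let $\Gamma_k$ be any diagonal matrices with entries in $(0,2)$.*

1. *If $|\gamma_{l,1}-\gamma_{l,2}|\le\omega\le2$ for all $l$, then*
$$\|e_k\|\ge\bigl(1-2\mu^2-\tfrac12\omega\mu\bigr)^k\|e_0\|.$$
*In particular, for $k\geq1$ and $\mu=1/(2\sqrt k+\omega k)$, we have $\|e_k\|\ge D_0/(4\sqrt k+2\omega k)$.*
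2. *If $\Gamma_l\succeq\alpha_{\min}I$ and $\Gamma_{l+1}\preceq(1+\xi_l)\Gamma_l$ for all $l$, where $\xi_l\ge0$ and $\sum_l\xi_l\le S$, then*
$$\|e_k\|\ge\sqrt{\alpha_{\min}/2}\,\exp(-S/2)\,(1-2\mu^2)^k\|e_0\|.$$
3. *If the matrices $\Gamma_l$ do not depend on $y_0$, then for each $k$ some $y_0\neq0$ gives*
$$\|e_k\|\ge(1-2\mu^2)^{k/2}\|e_0\|.$$

*Proof.* Since $\|e_k\|=\mu\|y_k\|$, it suffices to bound $\|y_k\|$.

For item 1, write $\Gamma_l=\bar\gamma I+G$, where $\bar\gamma<2$ is the mean of the diagonal entries and $\|G\|_2\le\omega/2$. Then
$$
\langle y_{l+1},y_l\rangle\ge\bigl(1-2\mu^2-\tfrac12\omega\mu\bigr)\|y_l\|^2,
$$
and the Cauchy–Schwarz inequality gives the first claim. For the stated $\mu$ we have $k(2\mu^2+\frac12\omega\mu)\le\frac12$, so Bernoulli's inequality gives $\|y_k\|\ge\frac12\|y_0\|$.

For item 2, let $H_l:=\Gamma_l^{-1}\succeq\frac12I$. Then
$$
\langle y_{l+1},y_l\rangle_{H_l}=\|y_l\|_{H_l}^2-\mu^2\|y_l\|^2\ge(1-2\mu^2)\|y_l\|_{H_l}^2 .
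$$
Since $H_{l+1}\succeq\exp(-\xi_l)H_l$, it follows that
$$
\|y_{l+1}\|_{H_{l+1}}\ge\exp(-\xi_l/2)\,(1-2\mu^2)\,\|y_l\|_{H_l}.
$$
Multiply these inequalities and use $\frac12I\preceq H_l\preceq\alpha_{\min}^{-1}I$.

For item 3, we compute
$$
\det(I-\Gamma_lF)=1-\mu^2+\mu^2(1-\gamma_{l,1})(1-\gamma_{l,2})\ge1-2\mu^2 .
$$
The linear map $y_0\mapsto y_k$ has determinant at least $(1-2\mu^2)^k$, so its norm is at least the square root of this number. ∎

Theorem 3 covers scalar policies ($\omega=0$), policies with a fixed budget $S$ for their total change, and open-loop schedules. Each needs $\Omega(\kappa^2\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, even if it is tuned to the problem. Taking $\mu=1/(2\sqrt k)$ shows that each has worst-case residual $\Omega(D_0/\sqrt k)$. In particular, freezing $\Gamma_k$ after a fixed number of iterations, as in the experiments of [3], rules out the accelerated rates.

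Taking $\omega=3h$ and comparing with Theorem 1 answers the question of the introduction. Among all policies with values in $[\alpha-\frac32h,\alpha+\frac32h]$, where $h$ satisfies (3), the best worst-case residual after $k\ge1$ iterations is
$$
\Theta\!\left(\frac{D_0}{\sqrt k+hk}\right),
$$
with constants depending only on $\alpha$. For $\kappa\ge1/h$, the best worst-case complexity under the error bound is $\Theta\bigl((\kappa/h)\log(1/\varepsilon)\bigr)$. Policy (4) attains both.

## V. Conclusion

Per-constraint relaxation can change the order of convergence of ADMM. An arbitrarily small feedback modulation of the relaxation parameters gives the rates otherwise obtained by anchoring, momentum and restarts, and it leaves the form of the iteration and its matrix factorizations unchanged. The summable-change safeguard excludes this gain, whereas the sign test (4b) guarantees convergence and permits it.

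Our constants are not optimized and are much larger than those of Halpern's method. We have not tested the policy numerically, and we make no claim about running time. Open questions include the sharp constants, whether the rates survive when $\Gamma_k$ is updated only every few iterations, and whether training finds hysteretic policies when $\zeta_k$ and $q_k$ are supplied as features.
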